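# The Price of Geography in Weakly Coupled Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

National prioritization schemes for hospital care can be computed from a fluid linear program that treats all beds of a country as one pool. We determine how much of the fluid value is lost when patients can only be treated close to home. Our patients are i.i.d. finite-horizon dynamic programs that can be denied care. They live in equally equipped regions of $m$ patients each, and in every period they may be served by their own region or by a linked one.

We call an instance critical if it satisfies a degeneracy condition that can be checked in polynomial time. For every critical instance and every network of bounded degree, we show that the optimal loss per patient is governed by the ground state energy of the random-field Ising model on the network, up to constant rescalings and an exponentially small term. For such instances and large $m$, the loss is at least $\exp(-O(m^{2/3}))$ on every bounded-degree network that can be drawn with disks of bounded overlap. This class includes planar and nearest-neighbor networks. Large square grids attain the exponent $2/3$, and on them every non-critical instance loses only $\exp(-\Omega(m))$. Grids attain the exponent $2/3$ without transferring any admitted patient if each patient needs at most one bed and all fully utilized bed types receive new admissions.

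**Keywords:** Weakly Coupled Dynamic Programs, Fluid Approximation, Capacity Pooling, Process Flexibility, Random-Field Ising Model.

## 1 Introduction

D'Aeth et al. (2021) schedule the hospital care of around ten million patients in England by modeling each patient as a dynamic program (DP) and solving a fluid linear program (LP). Their guarantees rest on pooling. All patients draw on one national stock of beds, and the fluctuations in national demand are small relative to that stock. Among the limitations of their model, they note that patients can only be treated in nearby hospitals.

This limitation concerns the central claim of the method. If every region of $m$ patients is left to itself, the loss per patient can be of order $m^{-1/2}$, however large the country is. Hospitals are not isolated, though. A full hospital can send patients to a neighbor, which can send some of its own patients further on. It is not obvious how much of the benefit of pooling such chains recover. A scheduler can also anticipate shortages, reprioritize patients and decide where risky procedures take place, so the answer might depend on the patient DP in a complicated way.

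In this paper, we show that the patient DP and the geography can be separated. We consider $N$ i.i.d. patients in equally equipped regions of size $m$, joined by a network of bounded degree. Capacity constraints must hold in every region with probability one. Care can always be denied, and placements can be revised in every period unless we state otherwise. Our contributions are the following.

*(i)* For every *critical* instance (Definition 3), we bound the optimal loss from above and below by the same function of the network, up to constant rescalings and a term $e^{-\Omega(m)}$. The upper bound holds for all instances, and it does not depend on the numbers of states and actions. The lower bound holds for all adaptive, nationally coordinated policies.

*(ii)* We prove that no *geographic* network (Definition 5) brings the loss of a critical instance below $\exp(-O(m^{2/3}))$ for large $m$, wherever the regions are located. The square grid attains this exponent. Regions of order $(\log N)^{3/2}$ patients are thus necessary on every geographic network, and sufficient on the grid, to retain the loss $O(N^{-1/2})$ of national pooling.

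*(iii)* We show that criticality is the exact dividing line on large grids, where all other instances have exponentially small loss. We also give a condition under which the grid rate is attained without moving any admitted patient.

Our work draws on three streams of literature.

Relaxations of weakly coupled DPs are analyzed by Adelman and Mersereau (2008). For a single pool, Brown and Smith (2020) and Brown and Zhang (2025) construct feasible policies that lose $O(N^{-1/2})$ per DP. Faster rates hold under non-degeneracy conditions (Zhang and Frazier, 2021; Gast et al., 2024; see Hong et al., 2026, for average rewards). Yan et al. (2024) report that degeneracy is common in random instances, and they give an example where the fluid bound is loose by order $N^{-1/2}$. These rates concern a fixed number of resources. In our model, the number of resources grows with the country, and each of them serves only $O(m)$ patients.

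The literature on process flexibility asks which sparse networks imitate full pooling. Long chains (Jordan and Graves, 1995) and expanders (Chen et al., 2015) are the standard designs, and Shi et al. (2019) and Asadpour et al. (2020) study them in dynamic settings. Kanoria (2021) and Ameen and Yu (2026) consider spatial matching. Demand is exogenous in these models. In ours, the policy controls the size, timing and location of the demand fluctuations, which is the main obstacle to a lower bound.

The exponent $2/3$ originates in the matching theorem of Leighton and Shor (1989) and the lower bound of Shor (1986); see also Talagrand (2021, Chapter 4). Ding and Wirth (2023) establish the same scale for the random-field Ising model on the square lattice. Our grid estimate (Proposition 2) is a version of these results, and we do not claim it as new. Our lower bound for geographic networks combines the multiscale triangle construction from that literature with the separator arguments of Miller et al. (1997) and Har-Peled (2011). We are not aware of an earlier bound of this kind for arbitrary planar graphs.

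Section 2 presents the model. Section 3 treats general networks, Section 4 treats geographic ones, and Section 5 discusses extensions. All proofs are in the appendix.

**Notation.** For $z\in\mathbb R^V$ and $U\subseteq V$, we write $z(U)=\sum_{v\in U}z_v$. The set $\partial U$ contains the links with exactly one endpoint in $U$. The symbol $g$ denotes a standard Gaussian variable or vector, and $\mathrm e_s$ is a unit vector. The positive constants $c$ and $C$ may change from line to line. They may depend on the instance and on the bounds $\Delta$ and $\kappa$ below, but not on $m$ or otherwise on the network.

## 2 Weakly Coupled Dynamic Programs on Networks

### 2.1 Regional Capacity Constraints

**Definition 1 (Instance).** *An instance consists of a DP over the periods $t=1,\dots,T$ with finite state space $\mathcal S$, finite sets of admissible actions $\mathcal A_t(s)$, initial distribution $q$, transition probabilities $p_t$ and rewards $r_t(s,a)\in[0,1]$. Action $a$ uses $u_{tl}(s,a)\in\{0,1,\dots,\bar u\}$ units of resource $l=1,\dots,L$, where $\bar u\ge1$. The capacity per patient is a rational number $b_{tl}\ge\underline b>0$. Every set $\mathcal A_t(s)$ contains a* null action *that uses no resources.*

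Null actions represent waiting or denial of care. Age, disease and arrival time can be part of the state, so the sizes of the patient groups are random.

**Definition 2 (Networked DP).** *Let $G$ be a finite undirected graph on a set of regions $V$, with degrees at most $\Delta\ge1$. Each region is home to $m$ copies of the DP and owns $mb_{tl}$ units of resource $l$ in period $t$. Initial states are independent, and so are the transitions given the actions. In each period, a feasible policy chooses an action for every patient and supplies each required unit from her home region or a linked region, without exceeding any region's capacity.*

We only consider values of $m$ for which all $mb_{tl}$ are integers, and we set $N=m|V|$. Policies may randomize, and they observe the history of the entire country. If each patient uses at most one unit, such as a staffed bed, then Definition 2 requires that every treated patient is placed in her own region or a linked one.

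### 2.2 The Fluid LP and Critical Instances

Per patient, and with variables $z_{tl}$ for idle capacity, the fluid LP of D'Aeth et al. (2021) is

$$
\begin{aligned}
\underset{\pi,z\ge0}{\text{maximize}}\quad&\sum_{t,s,a}r_t(s,a)\,\pi_t(s,a)\\
\text{subject to}\quad&\sum_a\pi_1(s,a)=q(s)&&\forall s\\
&\sum_a\pi_{t+1}(s,a)-\sum_{s',a}p_t(s\,|\,s',a)\,\pi_t(s',a)=0&&\forall s,\ \forall t<T\\
&\sum_{s,a}u_{tl}(s,a)\,\pi_t(s,a)+z_{tl}=b_{tl}&&\forall t,\ \forall l.
\end{aligned}\tag{1}
$$

We write the constraints as $Bx=h$ with $x=(\pi,z)$, and we distinguish the *balance rows* $(t,s)$ from the *capacity rows* $(t,l)$. With $\theta^{\rm LP}$ the optimal value of (1), the *loss* is

$$
\Gamma(G,m)=\theta^{\rm LP}-\frac1N\cdot\big(\text{optimal expected total reward of the networked DP}\big).
$$

The nationally pooled optimum is within $O(N^{-1/2})$ of $\theta^{\rm LP}$. In a large country, $\Gamma$ is therefore also the loss relative to pooling.

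We call a variable of (1) *active* if it is positive in some optimal solution. A vector $w\in\mathbb R^{\mathcal S}$ is *absorbable in period $t$* if there is a signed vector $d$, supported on the active variables of periods $t,\dots,T$, such that $Bd$ equals $w$ in the balance rows of period $t$ and vanishes in all other rows. The absorbable vectors form a linear space.

**Definition 3 (Criticality).** *An active triple $(t,s,a)$ with $t<T$ is* fragile *if $\mathrm e_{s'}-\mathrm e_{s''}$ is not absorbable in period $t+1$ for some $s',s''$ in the support of $p_t(\cdot\,|\,s,a)$. Likewise, $q$ is* fragile *if $\mathrm e_{s'}-\mathrm e_{s''}$ is not absorbable in period 1 for some $s',s''$ in its support. An instance is* critical *if $q$ is fragile or if every optimal solution of (1) is positive on some fragile triple.*

In a critical instance, every optimal plan generates fluctuations that reprioritization cannot offset for free. For rational data, this can be checked in polynomial time. One LP per variable finds the active variables, Gaussian elimination finds the fragile triples, and a final LP minimizes their total mass.

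**Example 1 (Elective Surgery).** In period 1, each patient can undergo surgery in a general bed. Surgery causes a complication in period 2 with probability $1/2$. The final reward is $3/4$ without surgery, $0$ if a complication receives no critical care (CC), and $1$ otherwise. The CC capacity in period 2 is $1/4$, and all other capacities are $1$. The unique fluid optimum operates on half of the patients. It neither denies CC nor leaves a CC bed idle, so an additional complication is not absorbable. The instance is critical, and it remains so under small changes of the rewards, the complication rate and the capacities.

## 3 Approximation Guarantees on General Networks

**Definition 4 (Imbalance Function).** *For $z\in\mathbb R^V$ and $\lambda\ge0$, let*

$$
M_\lambda(z)=\max_{U\subseteq V}\big\{z(U)-\lambda|\partial U|\big\}\qquad\text{and}\qquad\varphi_G(\lambda)=\frac{\mathbb E[M_\lambda(g)]}{|V|}.
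$$

Thus, $M_\lambda(z)$ is the excess demand that remains when each link carries at most $\lambda$ units. It is also, up to a factor of two, the energy that the ground state of the Ising model with field $z$ and coupling $\lambda$ gains over the all-minus configuration. Comparing $U=V$ with $U=\emptyset$ shows that

$$
\varphi_G(\lambda)\ge(2\pi|V|)^{-1/2}.\tag{2}
$$

**Theorem 1 (Upper Bound).** *Every instance and every network satisfy*

$$
\Gamma(G,m)\le\frac{2\bar uLT^2}{\sqrt m}\cdot\varphi_G\!\left(\frac{\underline b\sqrt m}{2\bar u\Delta}\right).
$$

*The bound is achieved by a policy that solves (1) once and one maximum flow problem per period and resource.*

This policy takes its clinical decisions without regard to location. Our first main result shows that on critical instances, no policy does fundamentally better.

**Theorem 2 (Lower Bound).** *For every critical instance and every $\Delta$, there are $c,C>0$ such that all networks with degrees at most $\Delta$ and all $m$ satisfy*

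$$
\Gamma(G,m)\ge\frac c{\sqrt m}\cdot\varphi_G\big(C\sqrt m\big)-Ce^{-cm}.
$$

A policy can confine the fragile actions to regions of its choice and borrow beds from their neighbors, so the fluctuations need not be present everywhere. The proof shows that in a near-optimal policy, almost all of every set of regions is accounted for by its fragile actions or its boundary. A Gaussian comparison then shows that the choice of regions only affects constants.

**Proposition 1.** *Let $\lambda\ge1$.*

*(i) If $G$ has no links, then $\varphi_G(\lambda)=(2\pi)^{-1/2}$.*

*(ii) If $G$ is connected, then $\varphi_G(\lambda)\le|V|^{-1/2}+1/(2\lambda)$. For paths, this is tight up to a universal factor.*

*(iii) If $|\partial U|\ge\alpha|U|$ whenever $|U|\le|V|/2$, then $\varphi_G(\lambda)\le|V|^{-1/2}+e^{-\alpha^2\lambda^2/2}$.*

## 4 Geographic Networks

### 4.1 The Two-Thirds Law

The expanders of Proposition 1 *(iii)* link distant regions. We now ask what local links can achieve.

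**Definition 5 (Geographic Network).** *A network is $\kappa$-geographic if its regions can be represented by closed disks of positive radii in the plane such that linked regions have intersecting disks and no point lies in the interior of more than $\kappa$ disks.*

The radii are arbitrary, so the definition allows for dense cities next to sparse rural areas. Every planar graph is 1-geographic by Koebe's circle packing theorem. If each point of a finite planar set is linked to its $k$ nearest neighbors, the network is $O(k)$-geographic and has degrees $O(k)$ (Miller et al., 1997).

**Theorem 3 (Geographic Barrier).** *For all $\kappa$ and $\Delta$, there is $C$ such that every $\kappa$-geographic network with degrees at most $\Delta$ satisfies $\varphi_G(\lambda)\ge\exp(-C\lambda^{4/3})$ for all $\lambda\ge1$.*

Let $G_K$ denote the $K\times K$ grid with horizontal and vertical links.

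**Proposition 2.** *There are universal $c,C>0$ such that $\varphi_{G_K}(\lambda)\le C\big(K^{-1}+\exp(-c\lambda^{4/3})\big)$.*

**Corollary 1 (Two-Thirds Law).** *Fix a critical instance as well as $\kappa$ and $\Delta$. There are $c,C,m_0>0$ such that for $m\ge m_0$, every $\kappa$-geographic network $G$ with degrees at most $\Delta$ and every grid $G_K$ satisfy*

$$
\Gamma(G,m)\ge c\big(N^{-1/2}+e^{-Cm^{2/3}}\big)\qquad\text{and}\qquad\Gamma(G_K,m)\le C\big(N^{-1/2}+e^{-cm^{2/3}}\big).
$$

*The upper bound does not require criticality.*

Table 1 compares the networks. At constant population density, $m$ is proportional to the square of the admissible travel distance $d$, so the geographic loss on the grid decays like $\exp(-\Theta(d^{4/3}))$.

**Table 1.** Loss of a critical instance for large $m$.

| Network | Loss as $N\to\infty$ | Order of $m$ that gives loss $O(N^{-1/2})$ |
|---|---|---|
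| Isolated regions | $\Theta(m^{-1/2})$ | $N$ |
| Path | $\Theta(m^{-1})$ | $\sqrt N$ |
| Grid (best geographic exponent) | $\exp(-\Theta(m^{2/3}))$ | $(\log N)^{3/2}$ |
| Bounded-degree expander | $\exp(-\Omega(m))$ | at most $\log N$ |

### 4.2 Non-Critical Instances

**Theorem 4 (Non-Critical Instances).** *For every instance that is not critical, there are $c,C>0$ such that $\Gamma(G_K,m)\le C(N^{-1/2}+e^{-cm})$ for all $K$ and $m$.*

As $K\to\infty$, the loss on the grid is therefore $\exp(-\Theta(m^{2/3}))$ for critical instances and $\exp(-\Omega(m))$ for all others. This dichotomy does not require (1) to have a unique solution.

### 4.3 Policies without Transfers

Suppose now that each patient uses at most one unit, a bed, in any period. A policy is *transfer-free* if a patient who holds beds in two consecutive periods holds them in the same region. A patient is *newly admitted* if she holds a bed and did not hold one in the preceding period.

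An optimal solution of (1) induces the randomized policy of D'Aeth et al. (2021), which takes action $a$ with probability proportional to $\pi_t(s,a)$. We say that the solution has *turnover* if, for every $(t,l)$ with $z_{tl}=0$, this policy newly admits a patient to bed type $l$ in period $t$ with positive probability.

**Theorem 5 (No Transfers).** *Suppose that each patient uses at most one bed per period and that some optimal solution of (1) has turnover. Then there is a transfer-free feasible policy on $G_K$ whose loss is at most $C\big(\sqrt{\log (2N)/N}+e^{-cm^{2/3}}\big)$.*

For critical instances, the exponent is optimal by Corollary 1.

**Example 2 (Turnover).** Example 1 has no turnover. Let $D_v$ count the complications among the patients operated on in region $v$. A transfer-free policy loses at least $\sum_v\mathbb E|D_v-m/4|/(2N)\ge cm^{-1/2}$, so the condition cannot be dropped. If a patient instead has probability $1/8$ of being an emergency case who first appears, with a complication, in period 2, then the instance is critical and has turnover.

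## 5 Extensions

**Unequal Regions.** A region with $jm$ patients and proportional capacities is equivalent to $j$ mutually linked copies, each linked to all copies of its neighbors. For bounded $j$, this preserves bounded degrees and Definition 5, so Theorems 1–3 apply.

**Irregular Maps.** Suppose that the regions of $G$ can be arranged as a square grid such that every grid link corresponds to a path in $G$ and no link of $G$ lies on more than $j$ of these paths. Then $\varphi_G(\lambda)\le\varphi_{G_K}(\lambda/j)$. For bounded $j$, the upper bound of Corollary 1 carries over.

**Limitations.** We assume that all regions face the same patient distribution. Regional epidemic waves create imbalances in expected demand and call for a regional LP. We also treat travel within the admissible range as free. Finally, our constants are not optimized, and in Theorems 2, 4 and 5 they depend on the entire instance. The results identify rates, and they are not numerical forecasts for a particular health system.

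## Appendix: Proofs

The function $M_\lambda$ is convex, non-decreasing and 1-Lipschitz in the 1-norm. It does not decrease when links are deleted or $\lambda$ is lowered. For $\sigma>0$, it satisfies

$$
M_\lambda(\sigma z)=\sigma M_{\lambda/\sigma}(z),\qquad M_{\lambda+\lambda'}(z+z')\le M_\lambda(z)+M_{\lambda'}(z').\tag{3}
$$

We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. This order is preserved under independent sums. It can also be applied to $\mathbb EM_\lambda$ one independent coordinate at a time. The proofs of Theorems 1 and 2 use the following standard comparisons.

**Lemma 1.** *(i) A centered sum of $m$ independent variables with values in $[0,\bar u]$ is $\preceq2\bar u\sqrt m\,g$.*

*(ii) If the $Z_i$ are independent, bounded and symmetric, and $k$ of them satisfy $\mathbb E|Z_i|\ge\alpha$, then $\frac\alpha{81}\sqrt k\,g\,\mathbf 1[|g|\le\sqrt k]\preceq\sum_iZ_i$.*

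**Proof of Lemma 1.** If $X$ and $Y$ are symmetric and $|X|$ is stochastically smaller than $|Y|$, then $X\preceq Y$. Moreover, Jensen's inequality gives $\varepsilon\,\mathbb E|Y|\preceq Y$ for a random sign $\varepsilon$. For *(i)*, each summand $X$ and an independent copy $X'$ thus satisfy $X-\mathbb EX\preceq X-X'\preceq\bar u\varepsilon\preceq2\bar ug$.

For *(ii)*, we have $\alpha S_k\preceq\sum_iZ_i$, where $S_k$ is a sum of $k$ independent signs. We claim that

$$
\mathbb P\big[|S_k|\ge x\sqrt k/9\big]\ge\tfrac19\,\mathbb P[|g|\ge x]\qquad\forall x\in(0,\sqrt k].
$$

The Paley–Zygmund inequality gives $\mathbb P[S_j\ge\sqrt j/2]\ge3/32$ for all $j$, which settles $x\le3$. For $x>3$, split the signs into $j=\lfloor x^2/5\rfloor$ groups of size at least $k/(2j)$. With probability at least $(3/32)^j\ge e^{-x^2/2}$, we then have $S_k\ge\sqrt{jk/8}\ge x\sqrt k/9$. This proves the claim. Hence $\frac\beta9\sqrt k\,g\,\mathbf 1[|g|\le\sqrt k]\preceq S_k$ for an independent Bernoulli variable $\beta$ with mean $1/9$. Jensen's inequality replaces $\beta$ with its mean. □

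**Proof of Theorem 1.** Give each patient a *virtual copy* that follows the randomized policy induced by an optimal solution of (1). The copies are i.i.d. By induction on $t$, each occupies $(s,a)$ in period $t$ with probability $\pi_t(s,a)$. A patient coincides with her copy until she is *dropped*. She takes null actions from then on, while her copy is continued by simulation.

Fix $(t,l)$, and let $D_v$ be the demand of the copies in region $v$. Supply the actual demand, which is at most $D$, by an integral maximum flow. Any set $U$ has at least $|\partial U|/\Delta$ outside neighbors. By the max-flow min-cut theorem, the number of unsupplied units is therefore at most

$$
M_{m\underline b/\Delta}\big((D_v-mb_{tl})_{v\in V}\big).\tag{4}
$$

Dropping at most this many patients restores feasibility, and each of them forfeits a reward of at most $T$. Since $\mathbb ED_v\le mb_{tl}$, Lemma 1 *(i)* and (3) bound the expectation of (4) by $2\bar u\sqrt m\,|V|\,\varphi_G(\underline b\sqrt m/(2\bar u\Delta))$. We sum over $(t,l)$, multiply by $T$ and divide by $N$. □

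**Proof of Theorem 2.** Fix an optimal policy. Let $\mathcal F_t$ be the information available once the decisions of period $t$ have been taken, with $\mathcal F_0$ trivial. Let $x_v$ collect the state-action counts of the patients who live in $v$ and the idle capacities of $v$. Then

$$
Bx_v=mh+\xi_v+\psi_v.\tag{5}
$$

Here, $\xi_v$ is supported on the balance rows. Its entry $(t,s)$ is the number of these patients in state $s$ in period $t$, minus its conditional expectation given $\mathcal F_{t-1}$. The vector $\psi_v$ is supported on the capacity rows and records the net supply that $v$ receives from other regions. No link carries more than $mb_{tl}$ units in either direction, so

$$
\Big\|\sum_{v\in U}\psi_v\Big\|_\infty\le Cm|\partial U|\qquad\forall U\subseteq V.\tag{6}
$$

*Step 1: Inactive variables are costly.* Let $W_v$ be the sum of the inactive entries of $x_v$, and set $W=\sum_vW_v$. By strict complementarity, (1) has an optimal dual solution whose reduced costs are positive exactly on the inactive variables. We multiply (5) by this solution, sum over $v$ and take expectations. Since $\mathbb E\xi_v=0$ and $\sum_v\psi_v=0$, the expected total reduced cost equals $N\Gamma(G,m)$. Hence

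$$
\mathbb EW\le CN\,\Gamma(G,m).\tag{7}
$$

*Step 2: Fragile fluctuations must be routed.* For $1\le t<T$, let $k_{tv}$ count the patients of $v$ at fragile triples in period $t$. Set $k_{0v}=m$ if $q$ is fragile and $k_{0v}=0$ otherwise.

Fix $t\in\{0,\dots,T-1\}$. Consider the linear space of vectors $y$ that vanish on the rows of periods up to $t$ and are orthogonal to all active columns of $B$ from later periods. A vector is absorbable in period $t+1$ if and only if it is orthogonal to the entries $y_{t+1}(\cdot)$ in the balance rows of period $t+1$, for all such $y$. A real vector space is not a finite union of proper subspaces. We can therefore choose one $y$ such that $y_{t+1}(\cdot)$ is non-constant on the support of $p_t(\cdot\,|\,s,a)$ for every fragile $(t,s,a)$. For $t=0$, we make it non-constant on the support of $q$ if $q$ is fragile.

Multiply (5) by $y$. On the left-hand side, only the counts of period $t$ and later inactive variables remain. Let $\eta_v$ be the contribution of period $t+1$ to $y^\top\xi_v$. We condition on $\mathcal F_t$ and the states in period $t+1$, which removes the later contributions. Together with (6), this yields an $\mathcal F_t$-measurable vector $\mu$ such that

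$$
|(\mu+\eta)(U)|\le Cm|\partial U|+C\,\mathbb E\big[W\,\big|\,\mathcal F_t,\text{ states in period }t+1\big]\qquad\forall U\subseteq V.
$$

Thus $\mathbb EM_{Cm}(\pm(\mu+\eta))\le C\,\mathbb EW$. If $\eta'$ is a conditionally independent copy of $\eta$ given $\mathcal F_t$, then (3) gives

$$
\mathbb EM_{2Cm}(\eta-\eta')\le2C\,\mathbb EW.
$$

Given $\mathcal F_t$, the coordinates of $\eta-\eta'$ are independent. Each is a sum of independent symmetric variables, $k_{tv}$ of which have an expected absolute value of at least $c$.

Let $\delta=1$ if $q$ is fragile. Otherwise, let $\delta>0$ be the smallest total mass that an optimal solution of (1) puts on fragile triples. Define

$$
\nu_{tv}=\frac{k_{tv}}m\cdot\mathbf 1\Big[k_{tv}\ge\frac{\delta m}{4T}\Big],\qquad\nu_v=\sum_{t=0}^{T-1}\nu_{tv}.
$$

We apply Lemma 1 *(ii)* to the coordinates with $\nu_{tv}>0$ and replace the others with their mean, zero. Removing the truncation in the lemma costs at most $Ce^{-cm}$ per region. We then rescale and sum over $t$ with independent Gaussian vectors, using (3). For a constant $C_1$ and a vector $g$ independent of $\nu$, we obtain

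$$
\mathbb EM_{C_1\sqrt m}\big((\sqrt{\nu_v}\,g_v)_{v\in V}\big)\le\frac{C\,\mathbb EW}{\sqrt m}+C|V|e^{-cm}.\tag{8}
$$

*Step 3: Fragile actions are spread over the network.* We construct a random set $V_0\subseteq V$ and a constant $C_2$ such that $\mathbb E|V_0|\le C\,\mathbb EW/m+C|V|e^{-cm}$ and, in every realization,

$$
\nu(U)+C_2|\partial U|+C_2|U\cap V_0|\ge\frac\delta4|U|\qquad\forall U\subseteq V.\tag{9}
$$

If $q$ is fragile, we take $V_0=\emptyset$. Otherwise, note that the optimal solutions of (1) are exactly the feasible solutions supported on active variables. LP duality then provides a vector $y$ with $y^\top h=\delta$ and $y^\top B_i\le\mathbf 1[i\text{ is fragile}]$ for every active column $B_i$. Multiplying (5) by $y$ gives

$$
\sum_tk_{tv}+CW_v\ge\delta m+y^\top\xi_v+y^\top\psi_v.
$$

Let $V_0$ contain the regions with $CW_v+|y^\top\xi_v|>\delta m/2$. The variable $y^\top\xi_v$ is a sum of $mT$ bounded martingale differences, so the inequalities of Markov and Azuma give the bound on $\mathbb E|V_0|$. If $U$ avoids $V_0$, we sum the last display over $U$ and use (6) to obtain $\nu(U)+C|\partial U|\ge\delta|U|/4$. For general $U$, we apply this to $U\setminus V_0$ and use $|\partial(U\setminus V_0)|\le|\partial U|+\Delta|U\cap V_0|$. This proves (9).

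*Step 4: Gaussian comparison.* We use the Sudakov–Fernique inequality in the following form (Vitale, 2000). If finitely many centered Gaussian variables satisfy $\mathbb E(Y_i-Y_j)^2\le\mathbb E(X_i-X_j)^2$ for all $i,j$, then $\mathbb E\max_i(Y_i+a_i)\le\mathbb E\max_i(X_i+a_i)$ for all constants $a_i$.

Fix a realization of $\nu$ and $V_0$. With independent standard Gaussians on the regions and links, set

$$
X_U=\sum_{v\in U}\sqrt{\nu_v}\,g_v+\sqrt{C_2}\sum_{v\in U\cap V_0}g'_v+\sqrt{C_2}\sum_{e\in\partial U}g''_e,\qquad Y_U=\frac{\sqrt\delta}2\,g(U).
$$

The boundary of a symmetric difference of two sets is the symmetric difference of their boundaries. Hence (9), applied to the symmetric difference of $U$ and $U'$, states that $\mathbb E(Y_U-Y_{U'})^2\le\mathbb E(X_U-X_{U'})^2$. Taking $a_U=-(C_1+1)\sqrt m\,|\partial U|$, we find that

$$
c|V|\,\varphi_G(C\sqrt m)\le\mathbb E_gM_{C_1\sqrt m}\big((\sqrt{\nu_v}\,g_v)_v\big)+C|V_0|+\sum_e\mathbb E\big(\sqrt{C_2}\,g''_e-\sqrt m\big)_+.
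$$

The last sum is at most $C|V|e^{-cm}$. Taking expectations and using (8), Step 3 and (7) gives $c\,\varphi_G(C\sqrt m)\le C\sqrt m\,\Gamma(G,m)+Ce^{-cm}$. □

**Proof of Proposition 1.** Statement *(i)* is immediate. For *(ii)*, root a spanning tree. Working up from the leaves, let $J_v$ be the projection of $g_v+\sum_{v'\text{ child of }v}J_{v'}$ onto $[-\lambda,\lambda]$, and let $o_v$ be the part that is cut off. Then $M_\lambda(g)\le|J_{\rm root}|+\sum_v|o_v|$. By symmetry and independence,

$$
\mathbb EJ_v^2+2\lambda\,\mathbb E|o_v|\le1+\sum_{v'\text{ child of }v}\mathbb EJ_{v'}^2.
$$

Summing over $v$ gives $\mathbb EJ_{\rm root}^2+2\lambda\sum_v\mathbb E|o_v|\le|V|$, which proves the upper bound. On a path, take as many disjoint segments of $\lceil32\lambda^2\rceil$ regions as possible, and include in $U$ those with a positive sum. Each segment contributes at least $\lambda$ in expectation. If no segment fits, we use (2).

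For *(iii)*, we apply the assumption to the smaller of $U$ and $V\setminus U$ and obtain $M_\lambda(g)\le|g(V)|+\sum_v(|g_v|-\alpha\lambda)_+$. □

The proof of Theorem 3 requires one auxiliary result. For a graph $H$ on $n$ regions, we write $\Phi(H)=n\varphi_H(\lambda)$. If deleting $j$ links splits $H$ into $H_1$ and $H_2$, then

$$
\Phi(H)\ge\Phi(H_1)+\Phi(H_2)-\lambda j.\tag{10}
$$

We call the cut *balanced* if both parts have at least $n/20$ regions.

**Lemma 2.** *Let $H$ be $\kappa$-geographic with degrees at most $\Delta$ and $n\ge C$ regions.*

*(i) $H$ has a balanced cut with at most $C\sqrt n$ links.*

*(ii) If $\lambda\le c(\log n)^{3/4}$, then $H$ has a balanced cut with at most $Cn^{0.4}$ links, or $\Phi(H)\ge n^{0.55}$.*

**Proof of Lemma 2.** We identify the regions with the centers of their disks and denote the radii by $\rho_v$. If $U$ is the set of centers in some $\Omega\subseteq\mathbb R^2$, then $|\partial U|$ is at most $\Delta$ times the number of disks that meet the boundary of $\Omega$.

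*Step 1: Cuts along squares.* Rescale so that a smallest axis-parallel square containing at least $n/20$ centers has side 1. This is possible since at most $\kappa$ centers coincide. Let $Q_a$ be the concentric square of side $a$. Sixteen squares of side $3/4$ cover $Q_3$, so it contains fewer than $0.8n$ centers. Every $Q_a$ with $a\in[1,3]$ thus defines a balanced cut.

Call a disk *small* if its radius is at most $\rho=n^{-0.2}$. Any other disk that meets $Q_3$ contains a disk of radius $\rho$ that meets $Q_3$. By comparing areas, there are at most $Cn^{0.4}$ of those. The small disks that meet $Q_3$ satisfy $\sum\rho_v^2\le C$ and hence $\sum\rho_v\le C\sqrt n$.

If $a$ is uniform on $[2.5,3]$ or on $[1,2]$, then disk $v$ meets the boundary of $Q_a$ with probability at most $8\rho_v$. Some $a\in[2.5,3]$ therefore gives a cut with at most $C\sqrt n$ links, which proves *(i)*.

Let $H'$ be induced by the small disks centered in this $Q_a$, and set $\Lambda=\sum_{v\in H'}\rho_v$. At most $C\sqrt n$ links leave $H'$, and $H'$ contains all small disks that meet $Q_2$. If $\Lambda\le n^{0.4}$, then some $a\in[1,2]$ gives a balanced cut with at most $Cn^{0.4}$ links. We assume from now on that $\Lambda>n^{0.4}$, and we work in $H'$.

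*Step 2: A random curve.* Set

$$
k=\Big\lfloor\frac{\log n}{50}\Big\rfloor,\qquad\vartheta=\frac1{2\sqrt k},\qquad w=n^{-0.15},\qquad w_j=8^{-j}w.
$$

For large $n$, we have $w_j\ge k\rho$ for all $j<k$. Tile the plane with squares of side $w$, shifted uniformly at random. In each tile, use local coordinates $(x,y)\in[0,w)^2$ and start from the function $f_0=0$.

At level $j=0,\dots,k-1$, divide $[0,w)$ into intervals $I$ of length $w_j$. Let $\tau_I$ be the symmetric tent function on $I$ with height $\vartheta w_j$. Define the *triangle* $A_I$ and its *core* $A_I^\circ\subseteq A_I$ by

$$
\begin{aligned}
A_I&=\{(x,y):x\in I,\ 0<y-f_j(x)\le\tau_I(x)\},\\
A_I^\circ&=\{(x,y):x\text{ in the middle half of }I,\ \vartheta w_j/4<y-f_j(x)\le\vartheta w_j/2\}.
\end{aligned}
$$

Reveal $g_v$ for the centers in $A_I^\circ$. Set $\beta_I=1$ if their sum is positive and $\beta_I=0$ otherwise. If the core contains no center, toss a fair coin instead. Put $f_{j+1}=f_j+\sum_I\beta_I\tau_I$. The curves stay in their tiles since $f_k\le8\vartheta w/7<w$. Let $U$ consist of the centers with $0<y\le f_k(x)$, over all tiles. This area is the disjoint union of the triangles with $\beta_I=1$.

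No triangle of a later level meets $A_I^\circ$. If $\beta_I=1$, such triangles lie above the core. If $\beta_I=0$, they rise at most $\sum_{i>j}\vartheta w_i=\vartheta w_j/7$ above $f_j$ on $I$, and so they lie below it. Given the shift and everything revealed before level $j$, the variables $g_v$ in the triangles of level $j$ are therefore still independent standard Gaussians.

This has two consequences. First, the $\beta_I$ are independent fair bits given the shift, so the law of the curve in a tile does not depend on the shift or on the disks. Second, if $n_I$ denotes the number of centers in $A_I^\circ$, then

$$
\mathbb Eg(U)=\mathbb E\sum_I\sqrt{n_I/(2\pi)},
$$

where the sum runs over all tiles and levels.

*Step 3: The gain.* The function $f_j$ is affine on $I$, with a slope of at most $2\vartheta k=\sqrt k$ in absolute value. The core is thus a parallelogram with area $\vartheta w_j^2/8$ and perimeter at most $C\sqrt k\,w_j$. Since $\rho\le w_j/k$, its $\rho$-neighborhood has area at most $C\vartheta w_j^2$. Bounded overlap and the Cauchy–Schwarz inequality give

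$$
\sum_{v\in A_I^\circ}\rho_v\le\sqrt{n_I}\,\Big(\sum_{v\in A_I^\circ}\rho_v^2\Big)^{1/2}\le C\sqrt{n_I\vartheta}\;w_j.
$$

The local coordinates of a center are uniform and independent of the bits of its tile. The center therefore lies in a core of level $j$ with probability $\vartheta w_j/(8w)$. Each level thus contributes at least $c\sqrt\vartheta\,\Lambda/w$, and

$$
\mathbb Eg(U)\ge ck^{3/4}\Lambda/w.
$$

*Step 4: The cost.* The derivatives of the tents are orthogonal, so $\int_0^w(f_k')^2\le4\vartheta^2kw=w$. The graph of $f_k$ and the bottom edge of the tile thus form a curve of length at most $3w$. Its $\rho_v$-neighborhood has area at most $C\rho_vw$. Summing over the tiles and averaging over the shift, disk $v$ meets one of these curves with probability at most $C\rho_v/w$. Hence $\mathbb E|\partial U|\le C\Lambda/w$.

If the constant $c$ in the statement is small enough, we obtain

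$$
\Phi(H')\ge\mathbb Eg(U)-\lambda\,\mathbb E|\partial U|\ge c'k^{3/4}n^{0.55}
$$

for some $c'>0$. By (10), $\Phi(H)\ge\Phi(H')-C\lambda\sqrt n\ge n^{0.55}$ for large $n$. □

**Proof of Theorem 3.** Induced subgraphs inherit the assumptions. Let $n_0=\lceil\exp(C_0\lambda^{4/3})\rceil$, where $C_0$ is large enough for Lemma 2 to apply to all $n\ge n_0$ and for the estimates below to hold.

We first show by induction on $n$ that $\Phi(H)\ge\alpha n^{0.55}$, where $\alpha=(2\pi)^{-1/2}n_0^{-0.05}$. For $n\le n_0$, this follows from (2). For $n>n_0$, either Lemma 2 *(ii)* gives the claim directly, or it provides a balanced cut. In the latter case, (10) and $0.05^{0.55}+0.95^{0.55}>1.1$ give

$$
\Phi(H)\ge1.1\,\alpha n^{0.55}-C\lambda n^{0.4}\ge\alpha n^{0.55},
$$

because $\alpha n^{0.55}\ge\sqrt{n/(2\pi)}$ and $\lambda\le c(\log n)^{3/4}$.

Now let $n_1=n_0^2$ and $A=(8\pi)^{-1/2}n_0^{0.05}$, so that $\Phi(H)\ge2A\sqrt n$ for $n\ge n_1$. We show by a second induction that

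$$
\Phi(H)\ge A\sqrt n+\frac{An}{\sqrt{20n_1}}\qquad\forall n\ge n_1.
$$

This is clear for $n\le20n_1$. For larger $n$, we use the cut of Lemma 2 *(i)*. Both parts have at least $n_1$ regions, and the square roots of their sizes sum to at least $1.1\sqrt n$. The claim follows from (10), since $0.1A\ge C\lambda$.

We may assume that $A\ge1$. Together with (2) for $n\le n_1$, we conclude that $\varphi_G(\lambda)\ge1/(5n_0)$. □

The remaining proofs use a version of the Leighton–Shor theorem. Our proof follows the chaining approach of Talagrand (2021). A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{w^\top\xi}\le e^{\sigma^2\|w\|_2^2/2}$ for all $w$. An *$\ell$-block* is a rectangular subgrid with side lengths in $[\ell,2\ell]$. For any integer $\ell\le K$, the grid $G_K$ can be partitioned into $\ell$-blocks.

**Lemma 3.** *The following statements hold with universal constants.*

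*(i) Let $\xi$ be $\sigma$-subgaussian on an $\ell$-block $R$, and let $\bar\xi$ be its average entry. For $x\ge0$, with probability at least $1-2e^{-x^2}$, we have*

$$
\xi(U)-\bar\xi\,|U|\le C\sigma\big((\log2\ell)^{3/4}+x\big)\,|\partial U|\qquad\forall U\subseteq R,
$$

*where boundaries are taken within $R$.*

*(ii) If $\xi$ is $\sigma$-subgaussian on $G_K$, then $\mathbb EM_\lambda(\xi)\le C\sigma K^2\big(K^{-1}+\exp(-c(\lambda/\sigma)^{4/3})\big)$.*

**Proof of Lemma 3.** We may take $\sigma=1$. For *(i)*, the vector $\zeta=(\xi_v-\bar\xi)_v$ is 1-subgaussian and sums to zero. It thus suffices to bound $|\zeta(U)|$ for $|U|\le|R|/2$.

At most $4|\partial U|$ rows meet such a set $U$. This is clear if $U$ contains no full row. If it contains one, then either all columns or half of the rows meet both $U$ and its complement, so that $|\partial U|\ge\ell/2$. The same holds for columns. As a union of unit squares, $U$ therefore has perimeter at most $17|\partial U|$. Its oriented boundary splits into simple lattice cycles, and $\mathbf 1_U$ is a signed sum of the indicators of their interiors. It remains to bound $|\zeta(\operatorname{int}\gamma)|/P$ for simple cycles $\gamma$ of length $P$.

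Fix $P$ and the starting point, which we take as the origin. There are at most $C\ell^4$ such choices, and each leaves at most $4^P$ cycles. Parametrize them as maps $\gamma:[0,1]\to\mathbb C$ of speed $P$. The linear homotopy between two cycles covers the symmetric difference of their interiors, which thus has area at most $P\|\gamma-\tilde\gamma\|_{L^2}$. The process $\zeta(\operatorname{int}\gamma)$ therefore has subgaussian increments in the metric $(P\|\gamma-\tilde\gamma\|_{L^2})^{1/2}$, whose diameter is at most $CP$.

Group the Fourier coefficients of $\gamma$ into band 0, for frequency zero, and bands $i\ge1$, for absolute frequencies in $[2^{i-1},2^i)$. Band $i$ has real dimension $2^{i+1}$. Write its norm as $P2^{-i}a_i$. Parseval's identity gives $\sum_ia_i^2\le2$. Let $J=\lceil\log_2P\rceil$. For $j=0,\dots,J$, let $\epsilon_j$ be the smallest power of two that is at least

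$$
\max\Big\{(J+1)^{-1/2},\ \max_{i\ge0}a_i2^{-|i-j|/2}\Big\}.
$$

Then $\sum_j\epsilon_j^2\le C$. Consecutive values differ by a factor of at most two, so there are at most $e^{CJ}$ profiles $(\epsilon_j)_j$.

Fix a profile and a level $j\le J$, and set $\delta_j=P2^{-j}\epsilon_j$. The bands above $j$ have total norm at most $\delta_j$. Band $i\le j$ lies in a ball of radius $\delta_j2^{3(j-i)/2}$, which we cover with precision $\delta_j2^{-(j-i)/2}$. The cycles with this profile thus have an $L^2$-net of precision $C\delta_j$ and log-cardinality at most

$$
\sum_{i\le j}2^{i+1}\log\big(3\cdot4^{j-i}\big)\le C2^j.
$$

Their total number is at most $e^{C2^J}$. We apply Dudley's chaining bound in its tail form (Vershynin, 2018, Section 8.1), followed by Hölder's inequality. With probability at least $1-2e^{-x^2}$, all of these cycles satisfy

$$
|\zeta(\operatorname{int}\gamma)|\le C\sum_{j\le J}2^{j/2}\sqrt{P\delta_j}+CP(1+x)\le CP\big(J^{3/4}+x\big).
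$$

Since $J\le C\log2\ell$, a union bound over profiles, lengths and starting points adds only $C\sqrt{\log2\ell}$ to $x$. This proves *(i)*.

Statement *(ii)* is trivial for bounded $\lambda$. Otherwise, partition $G_K$ into $\ell$-blocks with $\ell=\min\{K,\lfloor\exp(c\lambda^{4/3})\rfloor\}$ and delete the links between blocks. By *(i)*, a block $R$ contributes at most $|\xi(R)|$, except on an event of probability $2e^{-c\lambda^2}$ where it contributes at most $\sum_{v\in R}|\xi_v|$. Its expected contribution is thus at most $\sqrt{|R|}+C|R|e^{-c\lambda^2}$, and we sum over the blocks. □

**Proof of Proposition 2.** Apply Lemma 3 *(ii)* to $\xi=g$. □

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Proposition 2. The lower bound follows from Theorems 2 and 3 and from (2), since $e^{-cm}$ is negligible relative to $m^{-1/2}e^{-Cm^{2/3}}$. □

**Proof of Theorem 4.** We may assume that $m$ is large. Let $\ell=\lfloor\exp(cm^{2/3})\rfloor$ for a small $c$. If $K<\ell$, then Theorem 1 and Proposition 2 give $\Gamma\le CN^{-1/2}$. Otherwise, partition the grid into $\ell$-blocks. We use virtual copies and dropping as in the proof of Theorem 1, but we now control the copies by feedback, independently in each block.

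*Step 1: The policy in a block with $n$ patients.* Let $x^0$ be an optimal solution of (1) that vanishes on all fragile triples. Let $x^1$ be one that is positive on all active variables. We maintain a plan $x$, which is initially $(n-n^{2/3})x^0+n^{2/3}x^1$.

At the start of period $t$, write the difference between the actual and the planned state counts as $w_t+w'_t$. The vector $w_t$ is the centered transition noise of the non-fragile triples of period $t-1$, or the centered initial counts if $t=1$. It is absorbable. The vector $w'_t$ is the centered transition noise of the fragile triples plus the effect of the rounding in period $t-1$, with $w'_1=0$.

We add two corrections to $x$. The first is the vector $d$ that absorbs $w_t$, chosen by a fixed linear map. The second consists of the signed state-action counts that result from starting with $w'_t$ in period $t$ and following the randomized policy of $x^1$. It is well defined because $x^1$ visits all successors of active triples. Both corrections are supported on active variables of periods $t,\dots,T$, and only the second one changes the capacity rows.

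The plan now matches the actual state counts. In each state, we round the planned action counts up or down, without bias and preserving their sum. We assign the actions to the patients in that state uniformly at random.

The block *fails*, and takes null actions from then on, as soon as $\|w_t\|_1>n^{0.6}$ or $\|w'_t\|_1>n^{0.4}$. Until then, the plan is within $Cn^{0.6}$ of its initial value. Its active entries are thus positive, and its fragile entries are at most $Cn^{2/3}$. By Hoeffding's inequality, the block fails with probability at most $Ce^{-n^{0.1}}$.

Set all noise and rounding terms to zero after a failure. These terms have mean zero and are bounded by $Cn$. Without a failure, the total reward is $n\theta^{\rm LP}$ plus a fixed linear function of them. The expected reward is therefore at least $n\theta^{\rm LP}-Cne^{-n^{0.1}}$.

Similarly, fix $(t,l)$. If the block has not failed by period $t$, its demand is at most $nb_{tl}$ plus a fixed linear function of $w'_1,\dots,w'_t$ and the rounding errors. Let $\omega$ equal this function in that case and zero otherwise. The demand is then always at most $nb_{tl}+\omega$, where $|\omega|\le Cn^{0.4}$ and $|\mathbb E\omega|\le Cne^{-n^{0.1}}$.

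*Step 2: Routing.* For a region $v$ in a block $R$ with average demand $\bar D_R$, we have

$$
D_v-mb_{tl}\le(D_v-\bar D_R)+\frac{\omega_R-\mathbb E\omega_R}{|R|}+\frac{\mathbb E\omega_R}{|R|}.
$$

We bound the expectation of (4) through (3), giving each of the first two terms the link capacity $m\underline b/(2\Delta)$.

The patients of a block are exchangeable. Given the multiset of their demands, these demands are uniformly permuted and hence negatively associated (Joag-Dev and Proschan, 1983). We apply Hoeffding's lemma to positive and negative weights separately and combine the bounds by the Cauchy–Schwarz inequality. This shows that the first term is $C\sqrt m$-subgaussian on $R$. By Lemma 3 *(i)*, it contributes nothing, except on an event of probability $2e^{-cm}$ where it contributes at most $\bar um|R|$.

The variables $\omega_R$ are independent. The second term is therefore $\sigma$-subgaussian on $G_K$ with

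$$
\sigma^2=C\max_R\frac{(m|R|)^{0.8}}{|R|}\le Cm\ell^{-0.4}.
$$

By Lemma 3 *(ii)*, it contributes at most $C\sqrt mK+CNe^{-m}$ in expectation. Since $n\ge\ell^2$, the third term and the reward deficits of Step 1 contribute at most $CNe^{-m}$. Summing over $(t,l)$, multiplying by $T$ and dividing by $N=mK^2$ completes the proof. □

**Proof of Theorem 5.** We may again assume that $m$ is large. Fix an optimal solution with turnover. Choose $\delta>0$ such that for each $(t,l)$, either $z_{tl}\ge2\delta$, or $z_{tl}=0$ and the probability of a new admission is at least $4\delta$. Set $j=\lfloor\delta m/(4(L+1)^T)\rfloor$. Partition $G_K$ into $\ell$-blocks with $\ell=\min\{K,\lfloor\exp(cm^{2/3})\rfloor\}$ for a small $c$.

In a block with $n$ patients, exclude each patient independently with probability $\epsilon=\underline b^{-1}\sqrt{\log n/n}\le1/2$. Excluded patients take null actions, and all others follow the randomized policy. Let $D_v$ denote the demand of the residents of $v$ for $(t,l)$. By Hoeffding's inequality and Lemma 3 *(i)*, the following conditions hold for all $(t,l)$, except with probability $TL/n+C\ell^2e^{-cm}$:

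- If $z_{tl}>0$, then $D_v\le(b_{tl}-\delta)m$ for all $v$.
- If $z_{tl}=0$, then at least $\delta m$ residents of each region are newly admitted to bed type $l$, and $D(U)-mb_{tl}|U|\le j|\partial U|$ for all subsets $U$ of the block.

If a condition fails in the current period, the block takes null actions from then on. Otherwise, we place the new admissions as follows. Let $k_t$ bound the number of placements made across any one link up to period $t$, with $k_0=0$.

If $z_{tl}=0$, the max-flow min-cut theorem provides an integral flow of at most $j$ per link under which no region serves more than $mb_{tl}$ patients. Earlier placements contribute a net flow of at most $k_{t-1}$ to each link. We reach the prescribed net flow by sending at most $j+k_{t-1}$ newly admitted patients across the link in the appropriate direction. All other new admissions stay in their home region.

We can thus take $k_t=k_{t-1}+L(j+k_{t-1})$, which gives $k_T\le(L+1)^Tj\le\delta m/4$. A region has at most four links, so it has enough new admissions for these placements. If $z_{tl}>0$, it serves at most $D_v+4k_T\le mb_{tl}$ patients. The policy is therefore feasible and transfer-free.

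Its loss per patient in the block is at most $T(\epsilon+TL/n+C\ell^2e^{-cm})$. Since $n\ge m\ell^2$, the statement follows. □
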